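# Krylov-Ridge: matching the best group-regularized ridge regression without random effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-regularized ridge regression has one penalty for each of $K$ feature groups. The $\sigma$-Ridge method of Ignatiadis and Lolas tunes these penalties cheaply and optimally when $K$ is fixed and the coefficients follow a random effects model. We ask whether speed and optimality can both be kept when the coefficients are arbitrary and $K$ grows. They can, provided that the output need not itself be a ridge fit. For Gaussian designs with $p=O(n)$ and conditioning parameter $h$, we construct a predictor that costs $O(\log n)$ ridge fits. For every coefficient vector, its risk exceeds that of the best penalties by at most $n^{-1/5}$, with up to $n^{\delta}$ groups, where $\delta\asymp 1/(h^3\log h)$. Finding penalties with the same guarantee is NP-hard. If local pseudorandom generators exist, then the exponent $\delta$ must decay polynomially in $h$ for every polynomial-time predictor.

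## 1 Introduction

When the features of a regression come in $K$ known groups, ridge regression can shrink each group by a different amount. Let $P_g$ be the coordinate projection onto group $g$, write $v_g=P_gv$, and set
$$
\widehat w(\lambda)=\operatorname*{argmin}_{v\in\mathbb R^p}\Big\{\frac1{2n}\sum_{i=1}^n(Y_i-x_i^\top v)^2+\sum_{g=1}^K\frac{\lambda_g}{2}\|v_g\|^2\Big\}.\tag{1}
$$
The risk is not convex in $\lambda$, and a grid search takes time exponential in $K$.

Ignatiadis and Lolas (2020) avoid the search. Their method, $\sigma$-Ridge, uses moment equations to draw a curve through the space of penalties and then cross-validates along that curve. For fixed $K$, it asymptotically attains the risk of the best $\lambda$. The curve reaches this oracle because the coefficients are modelled as independent draws with one variance per group. Yet the authors motivate cross-validation by doubts about that model, and they apply the method to data for which they do not expect it to hold.

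*Is it the random effects model that makes the $K$-dimensional oracle cheap to reach?* The answer has three parts.

1. **The oracle risk remains cheap.** A procedure that we call Krylov-Ridge attains it for every fixed coefficient vector, with correlated groups and with $K$ as large as a power of $n$ (Theorem 1).
2. **The oracle penalties do not.** In the same regime it is NP-hard to output a nearly optimal $\lambda$. Thus no efficiently computable curve of penalties can work, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).
3. **Conditioning determines how many groups can be used.** Under a standard cryptographic assumption, the largest tractable exponent is $h^{-\Theta(1)}$ (Theorem 3).

### 1.1 How does Krylov-Ridge work?

Around the current penalties, we build a subspace that approximates all the fits (1), and we regress held-out responses on it. We convert the resulting vector back into penalties by a closed-form rule, and repeat.

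The subspace has dimension $O(K^r)$, where $r$ is a depth parameter. A single expansion would need $r\to\infty$ for the error to vanish, which is unaffordable when $K$ is a power of $n$. We keep $r$ fixed and use a dichotomy. In each round, either the regression already beats the oracle, or the new penalties halve the squared distance to the oracle fit, up to sampling error. This holds from any starting point, so local minima play no role.

### 1.2 Related work

For $K=1$, cross-validation is asymptotically optimal for fixed coefficients (Patil et al., 2021), although its criterion need not be quasiconvex (Stephenson et al., 2021). For many penalties, Feng and Simon (2019) prove oracle inequalities for the global minimizer of a validation loss, while practical algorithms search locally (Wood, 2004; van de Wiel et al., 2021). We know of no earlier polynomial-time guarantee against the full family (1) for arbitrary coefficients, general covariance and polynomially many groups.

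The closest method is that of Lu, Goodhill and Hu (2026), who fit an ordinary Krylov space by leave-one-out risk, without groups. Multiparameter Krylov spaces come from model reduction (Daniel et al., 2004). Polynomial approximation is a standard route to improper learning (Kalai et al., 2008). Regressing on fitted predictors is stacking (Breiman, 1996), and Audibert (2007) exploits the quadratic gain from leaving a non-convex class. The new ingredients here are the dichotomy above and the error bound behind it (Lemma 2).

Separations between proper and improper learning go back to Pitt and Valiant (1988). Computational lower bounds for sparse regression appear in Zhang et al. (2014) and Buhai et al. (2024), and Sharma (2026) studies the complexity of empirical tuning problems. Our use of local generators follows Daniely and Vardi (2021). The reduction borrows from span programs (Karchmer and Wigderson, 1993) and from the encoding of circuits as linear systems (Harrow et al., 2009).

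### 1.3 Outline

Section 2 defines the method and Section 3 proves its optimality. Section 4 gives the lower bounds, and Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2 The proposed method: Krylov-Ridge

Fix $h\ge2$ and an integer $r\ge2$. We compete with all $\lambda\in[1/h,\infty]^K$, which we parametrize by $d_g=1/\lambda_g\in[0,h]$.

Let $T=\lceil\log_2n\rceil$, and set aside $T+1$ folds of $\lceil\sqrt n\rceil$ observations each. The other $n_0$ observations form the training set $(X,Y)$. Put $S=X^\top X/n_0$ and $b=X^\top Y/n_0$.

### 2.1 From penalties to a subspace

For $d\in[0,h]^K$, define
$$
D=\sum_gd_gP_g,\quad G=(I+DS)^{-1},\quad f=f(d)=GDb,\quad c=b-Sf,\quad B=SG.
$$
Here $f$ is the fit (1) on the training set, and $f=Dc$. Let $\mathcal V(d)$ be the span of
$$
f,\qquad GP_{g_1}BP_{g_2}\cdots BP_{g_j}c\quad(1\le j\le r),\qquad GP_gG^\top c,\tag{2}
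$$
over all choices of group indices. For $K\ge2$, its dimension is at most $4K^r$.

### 2.2 From a coefficient vector back to penalties

For $v\in\mathbb R^p$, let
$$
d^+(v)\in\operatorname*{argmin}_{d\in[0,h]^K}\|v-D(b-Sv)\|.
$$
This problem separates over groups. With $u=b-Sv$, the solution is $\langle v_g,u_g\rangle/\|u_g\|^2$ clipped to $[0,h]$, where $0/0=0$. For a Group Lasso solution, the unclipped formula gives the equivalent ridge penalties of Ignatiadis and Lolas (2020, Section 4.1). For a general $v$, it finds a nearly closest ridge fit.

**Proposition 1 (Deterministic properties).** *Let $\kappa\ge1+h\|S\|$ and $d,d^*\in[0,h]^K$. Write $f^*=f(d^*)$ and $\Delta=D^*-D$.*

1. *$\|G\|\le\kappa$, $\|G^{-1}\|\le\kappa$ and $0\preceq B\preceq S$.*
2. *$\|v-f(d^+(v))\|\le\kappa^2\|v-f^*\|$ for every $v$.*
3. *$\|\Delta c\|\le\kappa\|f-f^*\|$. The matrix $M=I+B^{1/2}\Delta B^{1/2}$ has spectrum in $[1/\kappa,\kappa]$, and*
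$$
f^*=f+G\Delta c-G\Delta B^{1/2}M^{-1}B^{1/2}\Delta c.\tag{3}
$$

### 2.3 The iteration

Start from $d^1=0$. For $t=1,\dots,T$:

1. Let $\widehat v^t$ minimize the squared error on fold $t$ over $\mathcal V(d^t)$.
2. Set $d^{t+1}=d^+(\widehat v^t)$.

The output $\widehat w^{\rm KR}$ minimizes the squared error on the last fold over the span of $\widehat v^1,\dots,\widehat v^T$. If $K^r\le n^{1/5}$, the procedure takes $O((p^3+np^2)\log n)$ arithmetic operations.

## 3 High-dimensional optimality of Krylov-Ridge

We make the following assumptions.

- **(HD1)** The observations are i.i.d., with $x_i\sim\mathcal N(0,\Sigma)$ and $Y_i=x_i^\top w+\varepsilon_i$. The noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$.
- **(HD2)** We have $p\le hn$, and the eigenvalues of $\Sigma$ lie in $[1/h,h]$.
- **(HD3)** The vector $w$ is deterministic, $\|w\|^2\le h$, and $\sigma^2\in[1/h,h]$.

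The group sizes $p_g$ are arbitrary, and $\Sigma$, $\sigma$ and $w$ are unknown. With $\|v\|_\Sigma^2=v^\top\Sigma v$, the prediction risk and the oracle risk are
$$
R(v)=\sigma^2+\|v-w\|_\Sigma^2,\qquad R^*=\min_{\lambda\in[1/h,\infty]^K}R(\widehat w(\lambda)).
$$
The oracle uses all $n$ observations and chooses $\lambda$ knowing $w$, $\Sigma$ and the data.

**Theorem 1 (Optimality of Krylov-Ridge).** *There is an absolute constant $C_0$ with the following property. Assume (HD1–3), let $r=\lceil C_0h^3\log h\rceil$, and suppose that $2\le K\le n^{1/(5r)}$. Then, with probability at least $1-1/n$,*
$$
R(\widehat w^{\rm KR})\le R^*+n^{-1/5}.
$$

### 3.1 Proof of Theorem 1

We write $x\lesssim y$ if $x\le h^Cy$, where $C$ denotes an absolute constant that does not depend on $C_0$. Put
$$
\kappa=9h^3,\qquad \eta=2\kappa e^{-2(r-1)/\kappa},\qquad \epsilon_n=n^{-1/4}\sqrt{\log n}.
$$
For large $C_0$, the hypotheses give $\eta\le h^{-C_0/5}$ and $n\ge2^{5r}\ge h^{C_0}$. So $1/\eta$ and $n$ may be assumed to exceed any fixed power of $h$. In particular, $n_0\ge n/2$.

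We need three lemmas, all under the hypotheses of the theorem. The first concerns
$$
\psi=G^\top\Sigma(w-f),\qquad \varphi=G^\top c.
$$
The unobservable vector $-2\psi$ is the gradient of $u\mapsto R(f+Gu)$ at zero. The lemma says that a multiple of $\varphi$ estimates $\psi$ group by group.

**Lemma 1.** *With probability at least $1-n^{-2}$, we have $1+h\|S\|\le\kappa$ and $\|b\|\lesssim1$, and for every $d\in[0,h]^K$ there is a scalar $\theta$ such that*
$$
\|\psi_g-\theta\varphi_g\|\lesssim\|c_g\|+\sqrt{K\log n/n}\qquad\text{for all }g.
$$

The second lemma is the main step. Polynomial approximation alone gives a risk error linear in the distance to the target. The iteration needs a quadratic one.

**Lemma 2.** *On the event of Lemma 1, let $d,d^*\in[0,h]^K$ and $a=\|f(d)-f^*\|$. Then some $v\in\mathcal V(d)$ satisfies*
$$
\|v-f^*\|\lesssim\eta a,\qquad R(v)-R(f^*)\lesssim\eta a^2+\epsilon_n.
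$$

The third lemma bounds the cost of holding out data.

**Lemma 3.** *(i) Let $\mathcal V$ be a subspace of dimension at most $4n^{1/5}$, independent of a given fold. Let $\widehat v$ be the least squares fit over $\mathcal V$ on that fold, and let $\bar v$ minimize $R$ over $\mathcal V$. Then $\|\widehat v-\bar v\|_\Sigma^2\lesssim\epsilon_n$ with probability at least $1-n^{-2}$.*

*(ii) With probability at least $1-n^{-2}$, $\min_dR(f(d))-R^*\lesssim\epsilon_n$.*

*Proof of Theorem 1.* Each of the $T+1$ subspaces used by the algorithm is independent of the fold on which it is fitted. Hence the events of Lemmas 1 and 3 hold together with probability at least $1-1/n$. We work on their intersection.

Let $d^*$ minimize $R(f(d))$, and put $a_t=\|f(d^t)-f^*\|$. Let $v^t\in\mathcal V(d^t)$ be given by Lemma 2, and let $\bar v^t$ minimize $R$ over $\mathcal V(d^t)$. By Pythagoras,
$$
R(v^t)=R(\bar v^t)+\|v^t-\bar v^t\|_\Sigma^2,\qquad R(\widehat v^t)=R(\bar v^t)+\|\widehat v^t-\bar v^t\|_\Sigma^2.
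$$
Also,
$$
\tfrac13\|\widehat v^t-f^*\|_\Sigma^2\le\|\widehat v^t-\bar v^t\|_\Sigma^2+\|\bar v^t-v^t\|_\Sigma^2+\|v^t-f^*\|_\Sigma^2.
$$
Combining these relations with Lemmas 2 and 3(i) gives
$$
R(\widehat v^t)-R(f^*)+\tfrac13\|\widehat v^t-f^*\|_\Sigma^2\lesssim\eta a_t^2+\epsilon_n.\tag{4}
$$

Suppose that $R(\widehat v^t)>R(f^*)$ for every $t$. Then (4) bounds $\|\widehat v^t-f^*\|$, and Proposition 1(2) yields
$$
a_{t+1}^2\le(1+\kappa^2)^2\|\widehat v^t-f^*\|^2\le h^C(\eta a_t^2+\epsilon_n).
$$
Choose $C_0$ so that $h^C\eta\le1/2$. Since $a_1\lesssim1$, we get $a_T^2\lesssim2^{-T}+\epsilon_n\lesssim\epsilon_n$. By (4) again, $R(\widehat v^T)-R(f^*)\lesssim\epsilon_n$.

So in every case $\min_tR(\widehat v^t)-R(f^*)\lesssim\epsilon_n$. Lemma 3(i) for the last fold and Lemma 3(ii) now give $R(\widehat w^{\rm KR})-R^*\le h^C\epsilon_n$. This is at most $n^{-1/5}$ when $C_0$ is large. ∎

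## 4 Computational limits

In this section, algorithms may be randomized and may be given $\Sigma$ and $\sigma$. Real numbers are supplied to polynomially many bits, and we ignore the exponentially small errors of sampling Gaussian variables to that precision.

### 4.1 Returning penalties

**Theorem 2 (Hardness of tuning).** *There are absolute constants $h_1,\epsilon>0$ such that the following holds for all $h\ge h_1$ and $\delta\in(0,1)$. Suppose that a polynomial-time rule returns $\widehat\lambda\in(0,\infty]^K$ with*
$$
\mathbb P\big[R(\widehat w(\widehat\lambda))\le R^*+\epsilon\big]\ge2/3
$$
*whenever (HD1–3) hold, $K\le n^\delta$ and $n$ is large. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

This covers $\sigma$-Ridge and every other efficient method that ends by fitting (1). For $\delta=1/(5r)$, Theorem 1 applies to the same instances.

### 4.2 The number of groups

We use the following assumption (Goldreich, 2000; Jain, Lin and Sahai, 2020).

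- **(PRG)** There are constants $\tau>0$ and $k$, and maps $\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\tau}\rceil}$ in which each output bit depends on at most $k$ input bits. No polynomial-size circuit family distinguishes the image of a uniform seed from a uniform string with non-negligible advantage.

For a possibly nonlinear predictor $\widehat y$, let $R(\widehat y)$ be its mean squared error on a new observation, given the data.

**Theorem 3 (Hardness of prediction).** *Assume (PRG). There is $c_0>0$ such that the following holds for all large $h$ and every polynomial-time predictor $\widehat y$. For infinitely many $n$, some instance satisfying (HD1–3) with $K\le n^{h^{-c_0}}$ has*
$$
\mathbb P\big[R(\widehat y)\ge h^{c_0}R^*+1/h\big]\ge2/3.
$$

The obstacle is computational. For $K\le n^{1/5}$, an exhaustive search over a grid of mesh $1/n$ on one fold has vanishing regret, by $\chi^2$ concentration, a union bound and Lemma 3(ii). Moreover, the hard coefficient vectors are drawn from a law that is computationally indistinguishable from i.i.d. Gaussian random effects.

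**Corollary 1.** *Consider instances with at most $K_n\ge2$ groups. If $K_n=n^{o(1)}$, then a single polynomial-time procedure has risk at most $R^*+o_P(1)$, uniformly over (HD1–3), for every fixed $h$. Under (PRG), no such procedure exists if $K_n\ge n^\delta$ for some $\delta>0$.*

*Proof.* Run Krylov-Ridge with the largest integer $h$ for which $K_n\le n^{1/(5r)}$. This $h$ tends to infinity, and increasing $h$ weakens the assumptions and can only decrease $R^*$. If there is only one group, first split it in two. For the converse, apply Theorem 3 with $h^{-c_0}\le\delta$. ∎

## 5 Discussion

The random effects model is what allows $\sigma$-Ridge to locate good penalties. It is not needed to predict as well as those penalties do.

Our results are theoretical. We have not implemented the method, the depth in Theorem 1 is too large for practical use, and the rate $n^{-1/5}$ is not optimized. The proof also uses Gaussianity. Theorems 1 and 3 place the tractable exponent between order $1/(h^3\log h)$ and $h^{-c_0}$, and the exact power of $h$ remains open.

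## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NIPS*.
- Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38.
- Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *ICALP*.
- Breiman, L. (1996). Stacked regressions. *Machine Learning* 24.
- Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
- Daniel, L., Siong, O., Chay, L., Lee, K. and White, J. (2004). A multiparameter moment-matching model-reduction approach for generating geometrically parameterized interconnect performance models. *IEEE Trans. CAD* 23.
- Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. arXiv:2101.08303.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
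- Feng, J. and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.
- Goldreich, O. (2000). Candidate one-way functions based on expander graphs. *ECCC*.
- Harrow, A., Hassidim, A. and Lloyd, S. (2009). Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103.
- Ignatiadis, N. and Lolas, P. (2020). σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.
- Jain, A., Lin, H. and Sahai, A. (2020). Indistinguishability obfuscation from well-founded assumptions. arXiv:2008.09317.
- Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* 37.
- Karchmer, M. and Wigderson, A. (1993). On span programs. *Structure in Complexity Theory*.
- Lu, T., Goodhill, G. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
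- Patil, P., Wei, Y., Rinaldo, A. and Tibshirani, R. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*.
- Pitt, L. and Valiant, L. (1988). Computational limitations on learning from examples. *J. ACM* 35.
- Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
- Stephenson, W., Frangella, Z., Udell, M. and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*.
- van de Wiel, M., van Nee, M. and Rauschenberger, A. (2021). Fast cross-validation for multi-penalty high-dimensional ridge regression. *J. Comput. Graph. Stat.* 30.
- Wood, S. (2004). Stable and efficient multiple smoothing parameter estimation for generalized additive models. *JASA* 99.
- Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

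## Appendix A. Proofs for Section 2

*Proof of Proposition 1.*

*1.* The bound on $G^{-1}$ is immediate. The other two follow from
$$
G=I-D^{1/2}(I+D^{1/2}SD^{1/2})^{-1}D^{1/2}S,\qquad B=S^{1/2}W^{-1}S^{1/2},
$$
where $W=I+S^{1/2}DS^{1/2}$.

*2.* For all $v$ and $d$,
$$
v-D(b-Sv)=(I+DS)(v-f(d)).\tag{5}
$$
By part 1, the criterion minimized by $d^+(v)$ is therefore within a factor $\kappa$ of $\|v-f(d)\|$, in both directions.

*3.* Applying (5) at $d^*$ with $v=f$ gives $\Delta c=(I+D^*S)(f^*-f)$, which proves the norm bound. Since $I+D^*S=(I+\Delta B)(I+DS)$, we have $f^*-f=G(I+\Delta B)^{-1}\Delta c$. The Woodbury identity turns this into (3). By cyclic permutation of factors, $M$ has the same eigenvalues as $W^{-1/2}W^*W^{-1/2}$. Finally, $I\preceq W,W^*\preceq\kappa I$. ∎

## Appendix B. Proofs for Section 3

We use two standard facts (see Davidson and Szarek, 2001).

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$.
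- For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix are at most $\sqrt m+\sqrt k+t$ and at least $\sqrt m-\sqrt k-t$. Each bound fails with probability at most $e^{-t^2/2}$.

Let $\mathcal D$ be a $1/n$-net of $[0,h]^K$ in the sup norm, with at most $(2hn)^K$ points.

### B.1 Lemma 1

Write $X=Z\Sigma^{1/2}$ and $Y=Xw+\sigma e$, with $(Z,e)$ standard Gaussian. We always have $\|G\|\le1+h\|S\|$ and $\|f\|\le h\|b\|$. So the norms of $G,f,c,\varphi,\psi$ have moments $\lesssim1$ of every fixed order. Fix $d$.

*Step 1: the means of $\psi$ and $\varphi$ are nearly proportional.* Let a subscript "$-$" denote omission of the first observation $(x,Y_1)$, keeping the divisor $n_0$. Put
$$
A=G_-D,\qquad q=x^\top Ax/n_0,\qquad \varrho=Y_1-x^\top f_-.
$$
Then $0\preceq A\preceq hI$. The Sherman–Morrison formula gives
$$
G^\top=G_-^\top-\frac{G_-^\top xx^\top A}{n_0(1+q)},\qquad f=f_-+\frac{Ax\varrho}{n_0(1+q)}.\tag{6}
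$$
Hence $G^\top x=G_-^\top x/(1+q)$ and $Y_1-x^\top f=\varrho/(1+q)$. Since $c=n_0^{-1}\sum_ix_i(Y_i-x_i^\top f)$, exchangeability gives the first identity below, and conditioning on the other observations gives the second:
$$
\mathbb E\varphi=\mathbb E\big[(1+q)^{-2}G_-^\top x\varrho\big],\qquad \mathbb E\big[G_-^\top x\varrho\big]=\mathbb E\psi_-.\tag{7}
$$

Given the other observations, $q$ has variance $\lesssim1/n$ and mean $\operatorname{Tr}(\Sigma A)/n_0$. Replacing one of those observations changes $A$ by a matrix of rank at most two and norm at most $h$. The Efron–Stein inequality then gives $\operatorname{Var}q\lesssim1/n$.

Set $\theta=(1+\mathbb Eq)^2\lesssim1$. For every fixed unit vector $u$, we have $\mathbb E(u^\top G_-^\top x\varrho)^2\lesssim1$. Applying Cauchy–Schwarz in (7) shows that $\|\theta\,\mathbb E\varphi-\mathbb E\psi_-\|\lesssim n^{-1/2}$.

Next,
$$
\psi-\psi_-=G^\top\Sigma(f_--f)+(G-G_-)^\top\Sigma(w-f_-).
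$$
The variables $\varrho$, $x^\top A\Sigma(w-f_-)$ and $\|x\|/\sqrt n$ have moments $\lesssim1$. So (6) gives $\mathbb E\|\psi-\psi_-\|\lesssim n^{-1/2}$. With $\xi=\psi-\theta\varphi$, we conclude that $\|\mathbb E\xi\|\lesssim n^{-1/2}$.

*Step 2: the noise keeps $c_g$ large.* We have $c=X^\top(I+XDX^\top/n_0)^{-1}Y/n_0$. Keeping only the variance due to $e$,
$$
\mathbb E\|c_g\|^2\ge\sigma^2\,\mathbb E\frac{\|XP_g\|_F^2}{n_0^2(1+h\|S\|)^2}.
$$
With probability at least an absolute constant, $\|XP_g\|_F^2\ge n_0p_g/(2h)$ and $\|S\|\le8h^2$. Therefore $p_g/n\lesssim\mathbb E\|c_g\|^2$.

*Step 3: concentration.* The convex set
$$
\mathcal K=\{\|Z\|\le\sqrt{8hn_0},\ \|e\|\le2\sqrt{n_0}\}
$$
has probability at least $1-2e^{-n_0/2}$. On it, $\|S\|\le8h^2$ and $\|b\|\lesssim1$. By the identity $G-G'=G(D'S'-DS)G'$, the vectors $f,c,\varphi,\psi$ are Lipschitz on $\mathcal K$. The constants are $\lesssim n^{-1/2}$ in $(Z,e)$ for the Euclidean norm, and $\lesssim1$ in $d$ for the sup norm.

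Compose $\xi$ and $c$ with the Euclidean projection onto $\mathcal K$. This makes them globally Lipschitz, leaves them unchanged on $\mathcal K$, and changes them by $\lesssim e^{-n_0/8}$ in $L^2$. Each coordinate of $\xi$ then has variance $\lesssim1/n$, and so does $\|c_g\|$. By Steps 1 and 2 and Gaussian concentration, outside an event of probability $2e^{-t^2/2}$,
$$
\|\xi_g\|\lesssim\frac{\sqrt{p_g}+1+t}{\sqrt n},\qquad \sqrt{\frac{p_g}{n}}\lesssim\|c_g\|+\frac{1+t}{\sqrt n}.
$$
Take $t=4\sqrt{K\log n}$ and a union bound over all $g$ and all $d\in\mathcal D$. For a general $d$, use the $\theta$ of a nearest net point, which adds an error $\lesssim1/n$ on $\mathcal K$. ∎

### B.2 Lemma 2

*Step 1: polynomial approximation.* A rescaled Chebyshev polynomial $\chi$ of degree $r-1$ has $\chi(0)=1$ and $|\chi|\le2\big(\frac{\kappa-1}{\kappa+1}\big)^{r-1}$ on $[1/\kappa,\kappa]$. So $\pi(x)=(1-\chi(x))/x$ has degree $r-2$, and $|\pi(x)-1/x|\le\eta$ on that interval.

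Let $v^0$ be the right side of (3) with $\pi(M)$ in place of $M^{-1}$. It is a linear combination of $f$ and the vectors $G(\Delta B)^j\Delta c$ with $0\le j\le r-1$. Since $\Delta$ is a linear combination of the $P_g$, we have $v^0\in\mathcal V(d)$. Moreover,
$$
f^*-v^0=G\Delta z,\qquad z=B^{1/2}\big(\pi(M)-M^{-1}\big)B^{1/2}\Delta c,\qquad\|z\|\lesssim\eta a.
$$

*Step 2: a correction on the groups where $\psi$ is large.* Let $\xi=\psi-\theta\varphi$ be as in Lemma 1. Let $P$ be the sum of the $P_g$ for which $\|\psi_g\|>2\|\xi_g\|$. Put $u=\theta P\varphi/\|P\psi\|$, with $u=0$ if $P=0$. Since $\theta\varphi=\psi-\xi$,
$$
\|u\|\le3/2,\qquad\langle\psi,u\rangle\ge\|P\psi\|/2.
$$
The last family in (2) ensures that $Gu\in\mathcal V(d)$. Define
$$
v=v^0+2h\|z\|\,Gu\in\mathcal V(d).
$$
Then $f^*-v=G(\Delta z-2h\|z\|u)$ has norm $\lesssim\eta a$, which is the first claim.

*Step 3: the risk.* Expanding the square and writing $w-f^*=(w-f)+(f-f^*)$,
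$$
R(v)-R(f^*)=2\big\langle\psi,\Delta z-2h\|z\|u\big\rangle+2(f-f^*)^\top\Sigma(f^*-v)+\|f^*-v\|_\Sigma^2.
$$
The last two terms are $\lesssim\eta a^2$. Because $\|\Delta\|\le h$,
$$
\langle P\psi,\Delta z\rangle\le h\|P\psi\|\|z\|\le2h\|z\|\langle\psi,u\rangle.
$$
The first term is therefore at most $2\|\Delta(I-P)\psi\|\|z\|$. The matrix $\Delta$ is scalar on each group, so Lemma 1 and Proposition 1(3) give
$$
\|\Delta(I-P)\psi\|\le2\|\Delta\xi\|\lesssim\|\Delta c\|+K\sqrt{\log n/n}\lesssim a+\sqrt{\epsilon_n}.
$$
Multiplying by $\|z\|\lesssim\eta a$ proves the second claim. ∎

### B.3 Lemma 3

(i) Let $k=\dim\mathcal V$ and $m=\lceil\sqrt n\rceil$. In a $\Sigma$-orthonormal basis of $\mathcal V$, the design on the fold is an $m\times k$ standard Gaussian matrix. The residuals of $\bar v$ are independent of it and are i.i.d. $\mathcal N(0,R(\bar v))$, with $R(\bar v)\le R(0)\lesssim1$.

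With the required probability, the smallest singular value of the design is at least $\sqrt m/2$, and the projection of the residuals onto its column space has squared norm $\lesssim k+\log n$. Hence $\|\widehat v-\bar v\|_\Sigma^2\lesssim(k+\log n)/m\lesssim\epsilon_n$.

(ii) Let $(X',Y')$ be the $n'=n-n_0$ held-out observations. Let $\widetilde S$ and $\widetilde f$ be the full-sample versions of $S$ and $f$. Identity (5) for the full sample gives
$$
(I+D\widetilde S)(\widetilde f-f)=D\big[X'^\top(Y'-X'f)-n'c\big]/n.
$$
Except with exponentially small probability, $\mathcal K$ holds and $\|X'\|\lesssim\sqrt n$. Given the training set, $Y'-X'f$ has i.i.d. $\mathcal N(0,R(f))$ entries. Its norm is thus $\lesssim\sqrt{n'}$, except with probability $e^{-n'/2}$.

Since $\log|\mathcal D|\le n'/4$, this bound holds simultaneously on $\mathcal D$, except with probability $e^{-n'/4}$. It extends to all $d$ by Lipschitz continuity. Therefore $\sup_d\|\widetilde f-f\|\lesssim\sqrt{n'/n}\lesssim\epsilon_n$, and the corresponding risks differ by $\lesssim\epsilon_n$. ∎

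## Appendix C. Proofs for Section 4

Both reductions bound the oracle risk by keeping some groups and dropping the others.

**Lemma 4.** *Assume (HD1–3) with $h_0\le h$ in place of $h$. Let $U$ be a union of groups with $|U|\le n-2$ features, and let $R_U$ be the smallest risk of a vector supported on $U$. Then the oracle over $[1/h,\infty]^K$ satisfies*
$$
\mathbb ER^*\le\frac{n}{n-|U|-1}\Big(R_U+\frac{h_0^5}{h}\Big).
$$

*Proof.* Use $\lambda=1/h$ on $U$ and $\infty$ elsewhere. Let $v$ attain $R_U$. Its residual has variance $R_U$ and is independent of the features in $U$. Let $S_U$ and $\Sigma_U$ be the sample and population covariances of these features.

Given these features, the variance of the fit is at most $R_U\operatorname{Tr}(\Sigma_US_U^{-1})/n$. Its squared bias is at most $h_0\lambda^2v^\top(S_U+\lambda I)^{-2}v\le h_0\lambda\,v^\top S_U^{-1}v$. Now use $\mathbb ES_U^{-1}=n\Sigma_U^{-1}/(n-|U|-1)$ and $v^\top\Sigma_U^{-1}v\le h_0^2\|w\|_\Sigma^2\le h_0^4$. ∎

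### C.1 Theorem 2

There is $\alpha\in(0,1/3)$ for which the following problem is NP-hard (Berman and Karpinski, 1999). The input is an integer $k$ and a graph on $K$ vertices with maximum degree three. One must distinguish whether it has a vertex cover of size $k$, or every cover has size above $k+3\alpha K$. We may assume that $K$ is large and $k+3\alpha K\le K$.

*Construction.* Put
$$
J=\lceil12/\alpha\rceil,\quad m=K^{\lceil2/\delta\rceil},\quad n=\lceil(k+\alpha K/2)Jm\rceil,\quad\sigma^2=\nu=\alpha^2/1200.
$$
Let $\rho>0$ be a small constant, chosen below. There is one group per vertex.

- Each group contains $Jm$ standard normal noise features, with coefficient zero.
- Each edge contributes $m$ pairs of features, with one member of each pair in the group of each endpoint. The members have variance $\rho^2$, correlation $1-\nu$ and coefficient $1/(\rho\sqrt{3Km})$.

All other correlations vanish. Then $K\le n^{\delta/2}$ and $p\le4n/\alpha$, and (HD1–3) hold with an absolute constant $h_0$. Take $h_1=h_0^5/\nu$.

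*A small cover exists.* Let $U$ consist of the groups in the cover. Replacing each dropped edge feature by its partner shows that $R_U\le\sigma^2+\nu$. Also $|U|\le(k+\alpha K/4)Jm$, so $n/(n-|U|-1)\le5/\alpha$. Lemma 4 gives $\mathbb ER^*\le15\nu/\alpha=\alpha/80$. Hence $R^*\le\alpha/8$ with probability at least $0.9$.

*Every cover is large.* Here $(X,Y)$ denotes the full sample. With probability $1-o(1)$, the following hold:

- $\|Y\|\le2\sqrt n$.
- The matrix of all edge features has norm at most $4\rho\sqrt n$.
- For every set of $\lceil k+\alpha K\rceil$ vertices, the matrix of their noise features has $n$-th singular value at least $\alpha\sqrt n/5$.

For the last claim, each such matrix has at least $(1+\alpha/2)(n-1)$ columns, and there are at most $2^K=e^{o(n)}$ sets.

Fix any $d\in[0,\infty)^K$. Take the $\lceil k+\alpha K\rceil$ vertices with the largest $d_g$, and let $t$ be the smallest of their values. They leave at least $\alpha K$ edges uncovered, since otherwise they would extend to a cover of size at most $k+3\alpha K$. Let $E$ be the set of features of the uncovered edges.

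We have $\widehat w=DX^\top(I+XDX^\top/n)^{-1}Y/n$. The entries of $D$ on $E$ are at most $t$, while $XDX^\top/n\succeq(t\alpha^2/25)I$. Hence $\|\widehat w_E\|\le200\rho/\alpha^2$, which is also true if $t=0$. It follows that $\|\widehat w_E\|_\Sigma\le300\rho^2/\alpha^2$.

On the other hand, $\|w_E\|_\Sigma^2\ge2\alpha/3$, and the features in $E$ are independent of all others. For a small enough $\rho=\rho(\alpha)$, we conclude that $R(\widehat w(\lambda))\ge\alpha/2$ for all $\lambda$ simultaneously.

*Reduction.* Take $\epsilon=\alpha/8$. Simulate the data, run the rule, and accept if $R(\widehat w(\widehat\lambda))\le\alpha/3$. The acceptance probability exceeds $1/2$ in the first case and is $o(1)$ in the second. ∎

### C.2 Theorem 3

Fix $s\ge2$. Constants in $O(\cdot)$ may depend on the generator in (PRG), and the seed length $N$ tends to infinity.

*Step 1: pseudorandom angles from orthogonal matrices.* Composing the generator $O(\log s)$ times stretches a seed $\omega\in\{0,1\}^N$ to at least $N^{2s}$ bits. These bits remain pseudorandom by a hybrid argument. Each is computed by a fan-in-two circuit of depth $O(\log s)$.

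Barrington (1989) shows that a circuit of depth $t$ can be represented by a product of at most $4^t$ permutation matrices of size five, each chosen by one input bit. The product is the identity if the output is $0$, and a fixed 5-cycle if it is $1$.

Split the output into blocks of $L$ bits. A block $(y_1,\dots,y_L)$ defines the angle $\vartheta=\pi\sum_j2^{-j}y_j$. On $\mathbb R^5\otimes\mathbb R^2$, do the following for each $j$:

1. Apply the product for $y_j$ to the first factor.
2. Rotate the planes $e_i\otimes\mathbb R^2$, $i\ne1$, by $\pi2^{-j}$.
3. Undo the product.

This gives orthogonal $10\times10$ matrices $O_1,\dots,O_\ell$, each chosen by one seed bit, with
$$
O_\ell\cdots O_1e_1=(\cos\vartheta,\sin\vartheta,0,\dots,0),\qquad\ell\le Ls^{O(1)}.
$$
Constant steps are attached to an arbitrary seed bit, and identity steps make $\ell\ge2$ the same for all blocks. Put $q=10\ell+1$, and choose $L=O(\log s)$ so that $4^L\ge10^6sq$. Set
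$$
\mu=2^L\ell,\qquad\sigma^2=4^{-L}/q,\qquad\nu=\sigma^2/(24\mu^2\ell^2).
$$
Then $\nu^{-6}\le s^{C_1}$ for a constant $C_1$. Given a large $h$, take $c_0=1/C_1$ and $s=h^{c_0}$, so that $h\ge\nu^{-6}$.

*Step 2: features and groups.* Consider the following $q-1$ linear forms in $(u_0,\dots,u_\ell)\in\mathbb R\times(\mathbb R^{10})^\ell$:
$$
u_1-O_1e_1u_0,\qquad u_t-O_tu_{t-1}\ \ (1<t<\ell),\qquad u_\ell/\mu-O_\ell u_{\ell-1}.
$$
Let $F^\omega$ be their matrix for the seed $\omega$. We have $\|F^\omega\|\le2$. Forward substitution from $u_0=0$ gives a right inverse of norm at most $\mu\ell$. The kernel is spanned by a vector $u^\omega$ whose first $\ell$ components have norm one, and whose last component is $\mu(\cos\vartheta,\sin\vartheta,0,\dots,0)$.

Let $F^0$ and $F^1$ correspond to the all-zero and all-one seeds. Stack the three matrices
$$
F^0/3,\qquad F^1/3,\qquad\big(I-(F^{0\top}F^0+F^{1\top}F^1)/9\big)^{1/2}.
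$$
The result has orthonormal columns. Do this for $Q=2\lfloor N^{2s}/(2L)\rfloor$ blocks, and let $A$ be the resulting block-diagonal matrix. Its $p=(3q-2)Q$ rows index the features. Put
$$
\Sigma=AA^\top+\nu I,\qquad n=(q-\tfrac12)Q.
$$
A row of $F^i/3$ whose step reads seed bit $j$ belongs to group $(j,i)$. All remaining rows form one more group. So $p\le3n$, and $K\le2N+1\le n^{1/s}$ for large $N$. Neither $\Sigma$ nor the groups depend on the seed.

*Step 3: coefficients.* Given any $LQ$ bits, generate $\beta\in\mathbb R^{qQ}$ block by block, with independent auxiliary randomness. In the first two coordinates of the last component, put
$$
\varrho(-\sin\vartheta',\cos\vartheta').
$$
Here $\vartheta'$ is uniform on $[\vartheta,\vartheta+\pi2^{-L})$, and $\varrho$ is a $\chi_2$ variable with a random sign. Make all other coordinates standard normal, and divide the whole vector by $\sqrt{qQ}$. With an independent $\zeta\sim\mathcal N(0,I_p/(qQ))$, set
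$$
w=A\beta+(I-AA^\top)\zeta.
$$
If the bits are uniform, then $w\sim\mathcal N(0,I_p/(qQ))$ exactly. For any bits, $\|w\|^2\sim\chi^2_p/(qQ)$, which is at most $4$ with probability $1-o(1)$. In that case (HD1–3) hold with $h_0=1/\nu$.

*Step 4: the oracle has small risk.* Let the bits come from the seed $\omega$, and let $U$ be the union of the groups $(j,\omega_j)$. In each block, the selected rows form $F^\omega/3$ and span the orthogonal complement of $u^\omega$. The expected squared distance of that block of $\beta$ from this hyperplane is at most
$$
\frac{\ell+2\pi^2\mu^24^{-L}}{\mu^2qQ}\le\frac{21\sigma^2}{Q}.
$$
Hence there is $v$ supported on $U$ with $\mathbb E\|A^\top v-\beta\|^2\le21\sigma^2$ and $\|v\|\le3\mu\ell\|\beta\|$. Since $\mathbb E\|v-w\|^2\le24\mu^2\ell^2$ and
$$
R(v)=\sigma^2+\|A^\top v-\beta\|^2+\nu\|v-w\|^2,
$$
we get $\mathbb ER_U\le23\sigma^2$. Moreover, $|U|=(q-1)Q$, so $n/(n-|U|-1)\le2q$ for large $N$. Also $h_0^5/h\le\sigma^2$.

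Lemma 4, applied given $w$, yields $\mathbb E[R^*;\|w\|^2\le4]\le48\cdot4^{-L}$. Thus, with probability at least $0.9-o(1)$,
$$
\|w\|^2\le4\quad\text{and}\quad R^*\le480\cdot4^{-L}.\tag{8}
$$

*Step 5: efficient predictors have large risk.* First let the bits be uniform. Let $\Pi$ project onto the kernel of the full design matrix, and let $(x,Y_{\rm new})$ be a test observation. Given the data, $x$ and $(I-\Pi)w$, the response $Y_{\rm new}$ is Gaussian with variance at least $\|\Pi x\|^2/(qQ)$.

The kernel meets the range of $A$ in dimension at least $qQ-n=Q/2$, and $x$ has covariance $(1+\nu)I$ on that intersection. So this variance is at least $1/(4q)$ with probability $1-o(1)$. Bounding the Gaussian density, every predictor satisfies
$$
\mathbb P\Big[|Y_{\rm new}-\widehat y(x)|\le\frac1{20\sqrt q}\Big]\le0.08+o(1).
$$

Given the bits, a randomized polynomial-size circuit can generate $w$, simulate the data, run $\widehat y$ and test this event. By (PRG), its probability is therefore at most $0.09$ for pseudorandom bits and large $N$. By Markov's inequality, with probability at least $0.82$ its conditional probability given $w$ and the fitted predictor is at most $1/2$. In that case $R(\widehat y)\ge1/(800q)$.

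This bound and (8) hold together with probability at least $0.7$. By averaging, the same is true for some fixed $w$ with $\|w\|^2\le4$. Finally, $4^L\ge10^6sq$ and $h\ge10^6q$ give
$$
\frac1{800q}\ge480\,s\,4^{-L}+\frac1h\ge h^{c_0}R^*+\frac1h.\qquad∎
$$
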